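\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\dom}{{\rm dom\,}}
\newcommand{\conv}{{\rm conv\,}}
\newcommand{\sgn}{{\rm sgn}}
\newcommand{\Rinf}{\RR \cup \{ +\infty \}}
\newcommand{\Lnat}{{L$^{\natural}$}}
\newcommand{\1}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{How Convex Are the Level Sets of\\ Quasi \Lnat-convex Functions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether semi-strictly quasi \Lnat-convex functions are quasi convex
in the ordinary sense. Their level sets are hole-free in two integer variables,
whereas in three variables the values along a line can be ordered arbitrarily.
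Nevertheless, every level set in $\Z^n$ agrees with its convex hull up to a
boundary layer of width $n$, however large the set is.
In real variables the defect disappears: a lower semicontinuous quasisubmodular
function that is constant in the direction of $\1$ is quasi convex.
\end{abstract}

\section{Results}

We study the shape of the level sets of the semi-strictly quasi \Lnat-convex
functions of Murota--Shioura \cite{MS23}.
It is shown in \cite{MS23} that steepest descent behaves on these functions
just as it does on \Lnat-convex functions.
Our question is whether they are also quasi convex in the ordinary sense,
that is, whether their level sets are convex.
We show that this fails from three integer variables on,
but only by an amount bounded in terms of the number of variables.

\medskip

Let $N=\{1,2,\ldots,n\}$ and $\1=(1,1,\ldots,1)$, and write $\vee$ and $\wedge$
for the component-wise maximum and minimum.
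A function $g:\Z^n\to\Rinf$, with $\dom g=\{p\mid g(p)<+\infty\}$, is
{\it semi-strictly quasi \Lnat-convex} (s.s.~quasi \Lnat-convex) \cite{MS23}
if, for all $p,q\in\dom g$ and all integers $\lambda\ge0$, the vectors
\[
 r=(p-\lambda\1)\vee q,\qquad s=p\wedge(q+\lambda\1)
\]
satisfy both of the following:
\begin{itemize}
\item[(I)] $g(r)<g(p)$, \ or \ $g(s)<g(q)$, \ or \ [$g(r)=g(p)$ and $g(s)=g(q)$];
\item[(II)] $g(r)<g(q)$, \ or \ $g(s)<g(p)$, \ or \ [$g(r)=g(q)$ and $g(s)=g(p)$].
\end{itemize}
These are ordinal consequences of the inequality $g(r)+g(s)\le g(p)+g(q)$,
which characterizes \Lnat-convex functions.
A {\it level set} of $g$ is a set $L(g,\alpha)=\{p\mid g(p)\le\alpha\}$ with
$\alpha\in\RR$.
A {\it hole} of $S\subseteq\Z^n$ is an integer vector that belongs to the convex
hull $\conv S$ but not to $S$.

An \Lnat-convex function extends to a convex function on $\RR^n$
(see Murota \cite[Chapter~7]{Mdca}), so its level sets have no holes.
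For quasi L-convex functions, Murota--Shioura \cite{MS03} gave a
lattice-theoretic property of level sets:
together with $p$ and $q$, they contain $p\wedge q$ or $p\vee q$.
Fujishige--Mizutani \cite{FM26} discuss level sets of ordinally submodular
functions on $\{0,1\}^n$, where holes cannot occur.
To our knowledge, level sets under these ordinal conditions have not been
compared with their convex hulls.

We begin with the case in which convexity holds exactly.

\begin{theorem}\label{thm:two}
If $n\le2$, the level sets of an s.s.~quasi \Lnat-convex function
$g:\Z^n\to\Rinf$ have no holes.
\end{theorem}

\begin{proof}
See Section \ref{SCtwo}.
\end{proof}

Thus, for $n\le 2$, the function
$x\mapsto\inf\{\alpha\mid x\in\conv L(g,\alpha)\}$ is a quasi convex extension
of $g$. With one more variable, (I) and (II) put no restriction at all on the
order of the values along certain lines.

\begin{theorem}\label{thm:three}
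Let $n\ge3$ and $c=(1,2,3,0,\ldots,0)\in\Z^n$.
For every $\varphi:\Z\to\RR$ there is an s.s.~quasi \Lnat-convex function
$g:\Z^n\to\RR$ such that
\[
 g(kc)\le g(lc)\iff\varphi(k)\le\varphi(l)\qquad(k,l\in\Z).
\]
\end{theorem}

\begin{proof}
See Section \ref{SCthree}.
\end{proof}

For $\varphi(k)=-|k|$ we get $g(0)>\max\{g(c),g(-c)\}$.
This $g$ has no quasi convex extension, is not a monotone transform of an
\Lnat-convex function, and violates the ordinal form of discrete midpoint
convexity.

Our main result says that such defects are always small and always close to
the boundary.

\begin{theorem}\label{thm:main}
Let $S$ be a level set of an s.s.~quasi \Lnat-convex function $g:\Z^n\to\Rinf$.
\begin{itemize}
\item[\rm(i)] For every $x\in\conv S$ there is $p\in S$ with
$|p(i)-x(i)|<i$ for all $i\in N$. In particular, $\|p-x\|_\infty<n$.
\item[\rm(ii)] If $z\in\Z^n$ and $\conv S$ contains the box
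$\{y\in\RR^n\mid |y(i)-z(i)|\le i-1\ (i\in N)\}$, then $z\in S$.
In particular, every hole of $S$ is within $\ell_\infty$-distance $n-1$ of the
boundary of $\conv S$ in $\RR^n$.
\end{itemize}
\end{theorem}

\begin{proof}
See Section \ref{SCmain}.
\end{proof}

Part (i) is the inequality of quasi convexity up to rounding:
within distance $n$ of any convex combination of $p_1,\ldots,p_m\in\dom g$
there is an integer vector $p$ with $g(p)\le\max_j g(p_j)$.

No bound of this kind follows from (II) alone, although (II) is all that is
used for the local optimality criterion in \cite[Theorem~1.1]{MS23}.
Let $g(p)=\sqrt{p(1)}+\sqrt{p(2)}$ with $\dom g=\Z_+^2$.
Then (II) holds, because either $g(s)<g(p)$ or $(r,s)=(q,p)$.
The set $L(g,k)$ contains $(k^2,0)$ and $(0,k^2)$, but has
$\ell_\infty$-distance at least $k^2/4$ from their midpoint.
Each level set of this function contains $r$ or $s$ together with $p$ and $q$,
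so the \Lnat-version of the lattice-theoretic property above does not suffice
either.

For level sets of moderate size, the dependence on $n$ is at most logarithmic.
We use the norm that counts the iterations of steepest descent in \cite{MS23}:
\[
 \|x\|=\max_{i\in N}\max(0,x(i))+\max_{i\in N}\max(0,-x(i)).
\]
It satisfies $\|x\|_\infty\le\|x\|\le2\|x\|_\infty$.

\begin{theorem}\label{thm:log}
Let $S$ be a level set of an s.s.~quasi \Lnat-convex function $g:\Z^n\to\Rinf$,
and let $D$ be a positive integer with $\|p-q\|\le D$ for all $p,q\in S$.
For every $x\in\conv S$ there is $p\in S$ with
\[
 \|p-x\|\le\tfrac12\,(\lceil\log_2 n\rceil+2)(\lceil\log_2 D\rceil+1).
\]
\end{theorem}

\begin{proof}
See Section \ref{SClog}.
\end{proof}

We do not claim that these bounds are optimal.
Theorem \ref{thm:three} shows that the distance from a point of $\conv S$ to $S$
can be $1$ or more, and we do not know whether it is bounded by an absolute
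constant.

Finally we turn to real variables.
Call $g:\RR^n\to\Rinf$ s.s.~quasi \Lnat-convex if (I) and (II) hold for all
$p,q\in\dom g$ and all real $\lambda\ge0$.

\begin{theorem}\label{thm:real}
If $g:\RR^n\to\Rinf$ is s.s.~quasi \Lnat-convex, then the closure of each level
set of $g$ is convex.
In particular, $g$ is quasi convex if it is lower semicontinuous.
\end{theorem}

\begin{proof}
See Section \ref{SCreal}.
\end{proof}

Semicontinuity cannot be omitted, as a discontinuous additive function on $\RR$
shows. It also follows that the above example with $\varphi(k)=-|k|$ has no
lower semicontinuous s.s.~quasi \Lnat-convex extension to $\RR^n$.

Theorem \ref{thm:real} can be restated in the language of Milgrom--Shannon
\cite{MiSh94}. A function $f:\RR^{n+1}\to\RR$ is {\it quasisubmodular} if,
for all $x$ and $y$, we have $f(x\wedge y)<f(x)$, or $f(x\vee y)<f(y)$,
or equality in both.
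Suppose also that $f(x+t\1)=f(x)$ for all $x$ and $t$.
Taking $(0,p)$ and $(\lambda,q+\lambda\1)$ for $x$ and $y$, in both orders,
we see that $g(p)=f(0,p)$ satisfies (I) and (II). Hence
{\it a lower semicontinuous quasisubmodular function that is constant in the
direction of $\1$ is quasi convex.}
This is an ordinal counterpart of the results of Marinacci--Montrucchio
\cite{MM08}, who derived concavity from supermodularity and translation
invariance, extending work of Choquet and of K\"onig \cite{Koe03} on positively
homogeneous functionals.

\section{Proofs}

Ordinal conditions cannot be added up, as one adds submodular inequalities to
prove convexity. Instead, all our positive results are derived from an exchange
property of level sets (Lemma \ref{lem:exchange}).
Combined with an intermediate value argument, it lets us bring two points of a
level set closer together while almost preserving their sum
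(Lemma \ref{lem:fold}).

To treat integer and real variables together, let $\G$ be $\Z$ or $\RR$.
We put $N_0=N\cup\{0\}$ and $x(0)=0$ for every $x\in\RR^n$, so that
\[
 \|x\|=\max_{i,j\in N_0}\{x(i)-x(j)\}.
\]
For $d\in\RR^n$ and a finite union $A\subseteq\RR$ of intervals, with
characteristic function $\chi_A$, define $d_A\in\RR^n$ by
\[
 d_A(i)=\int_0^{d(i)}\chi_A(t)\,dt\qquad(i\in N).
\]
Writing $|\cdot|$ for total length, we have
\begin{equation}\label{eqn:length}
 d_A(i)-d_A(j)=\bigl|A\cap[d(j),d(i)]\bigr|
 \qquad(i,j\in N_0,\ d(i)\ge d(j)).
\end{equation}
The vector $d_A$ is additive in $A$, and $d_A(i)$ lies between $0$ and $d(i)$.
If $d\in\G^n$ and the endpoints of $A$ are in $\G$, then $d_A\in\G^n$.

\begin{lemma}\label{lem:exchange}
Let $g:\G^n\to\Rinf$ be s.s.~quasi \Lnat-convex, let $p,q\in\dom g$ and $d=p-q$,
and let $A=[\beta,\gamma]$ with $\beta,\gamma\in\G$ and $\beta\le\gamma$.
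If $g(q+d_A)\ge g(q)$, then $g(p-d_A)\le g(p)$.
\end{lemma}

\begin{proof}
We first treat a half-line $H$ with endpoint $\lambda\in\G$.
For $x,y\in\dom g$ and $h=(x-y)_H$, we claim that
\begin{equation}\label{eqn:half}
 g(x-h)<g(x),\quad\mbox{or}\quad g(y+h)<g(y),\quad
 \mbox{or equality holds in both.}
\end{equation}
Let $\lambda\ge0$.
If $H=(-\infty,\lambda]$, then $x-h=(x-\lambda\1)\vee y$ and
$y+h=x\wedge(y+\lambda\1)$, so \eqref{eqn:half} is (I).
If $H=[\lambda,+\infty)$, these two vectors are interchanged, and
\eqref{eqn:half} is (II).
The case $\lambda<0$ follows by exchanging $x$ and $y$, since $(y-x)_{-H}=-h$.
Consequently, for $y\in\dom g$, arbitrary $x\in\G^n$, and $h=(x-y)_H$,
\begin{equation}\label{eqn:half2}
 g(y+h)\ge g(y)\ \Longrightarrow\ g(x-h)\le g(x),
\end{equation}
the conclusion being trivial when $g(x)=+\infty$.

Now put $u=d_{(-\infty,\beta]}$, $v=d_A$, and $w=d_{[\gamma,+\infty)}$,
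so that $p=q+u+v+w$. We have
\[
 (u+v)(i)=\min(d(i),\gamma)-\min(0,\gamma),\quad
 (v+w)(i)=\max(d(i),\beta)-\max(0,\beta).
\]
Therefore $v=(u+v)_H=(v+w)_{H'}$ for
\[
 H=[\beta-\min(0,\gamma),+\infty),\qquad H'=(-\infty,\gamma-\max(0,\beta)].
\]
Thus \eqref{eqn:half2} holds with $h=v$ whenever $y\in\dom g$ and $x-y$ equals
$u+v$ or $v+w$.

Suppose that $g(q+v)\ge g(q)$. Using \eqref{eqn:half2} twice with $y=q$, we get
\begin{equation}\label{eqn:two-ways}
 g(q+u)\le g(q+u+v),\qquad g(q+w)\le g(q+w+v).
\end{equation}
By \eqref{eqn:half} for $(x,y)=(p,q)$ and the half-line $[\gamma,+\infty)$,
one of $q+w$ and $p-w=q+u+v$ is in $\dom g$.
By the first inequality in \eqref{eqn:two-ways}, we can therefore choose
$y\in\{q+u,\,q+w\}$ in $\dom g$.
Then $g(y+v)\ge g(y)$ by \eqref{eqn:two-ways}, and $p-y$ equals $v+w$ or $u+v$.
Hence \eqref{eqn:half2} with $x=p$ gives $g(p-v)\le g(p)$.
\end{proof}

By Lemma \ref{lem:exchange}, every level set $S\subseteq\G^n$ has the following
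property.
\begin{itemize}
\item[(EX)] For all $p,q\in S$ and all bounded closed intervals $A$ with
endpoints in $\G$, we have $q+d_A\in S$ or $p-d_A\in S$, where $d=p-q$.
\end{itemize}
This is the only property of level sets that we use.
It is preserved under intersection with a box, since $q+d_A$ and $p-d_A$ lie
between $p\wedge q$ and $p\vee q$.

The next proof rotates an arc into its complement.
This device is the simplest case of the Borsuk--Ulam argument for bisecting
necklaces; see Alon--West \cite{AW86}.

\begin{lemma}\label{lem:fold}
Let $S\subseteq\G^n$ satisfy {\rm(EX)}, and let $p,q\in S$.
\begin{itemize}
\item[\rm(i)] If $\G=\Z$, $i\in N$, and $p(i)+q(i)$ is even, there are
$p',q'\in S$ with
\[
 \|p'+q'-p-q\|\le1,\qquad p'(i)=q'(i)=(p(i)+q(i))/2.
\]
\item[\rm(ii)] If $\G=\Z$, there are $p',q'\in S$ with
\[
 \|p'+q'-p-q\|\le1,\qquad \|p'-q'\|\le\lceil\|p-q\|/2\rceil.
\]
\item[\rm(iii)] If $\G=\RR$ and $\varepsilon>0$, there are $p',q'\in S$ with
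\[
 \|p'+q'-p-q\|\le\varepsilon,\qquad \|p'-q'\|\le\|p-q\|/2.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $d=p-q$. We may assume $d(i)\ne0$ in (i), $\|d\|\ge2$ in (ii), and $d\ne0$
in (iii), since otherwise $(p',q')=(p,q)$ will do.
The interval $J=[\min_{j\in N_0}d(j),\,\max_{j\in N_0}d(j)]$ has length $\|d\|$,
and $d_J=d$.
We cut $J$ into $m$ cells of equal length $\delta$ and choose an interval $B$
consisting of $2k\ge2$ cells, as follows.
\begin{itemize}
\item In (i), $\delta=1$ and $B$ is the interval between $0$ and $d(i)$.
\item In (ii), $\delta=1$ and $B$ consists of the first $2\lfloor m/2\rfloor$ cells.
\item In (iii), $m$ is even and so large that $\delta\le\varepsilon$, and $B=J$.
\end{itemize}

Close $J$ up into a circle, and number the cells cyclically as $C_1,\ldots,C_m$
so that $B=C_1\cup\cdots\cup C_{2k}$.
An {\it arc} is a union $A$ of cyclically consecutive cells, neither none nor all
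of them, and $\bar A$ denotes the union of the remaining cells.
Call $A$ {\it good} if $q+d_A\in S$.
One of $A$ and $\bar A$ is an interval of $\RR$, and $q+d_{\bar A}=p-d_A$.
Hence, by (EX), at least one of $A$ and $\bar A$ is good.

Consider the arcs
\[
 A_t=\begin{cases}
 C_{t+1}\cup\cdots\cup C_{t+k} & (0\le t\le k),\\
 C_{k+1}\cup\cdots\cup C_{t+k} & (k\le t\le m-k).
 \end{cases}
\]
Each contains exactly $k$ cells of $B$, and $A_{m-k}=\bar A_0$.
If all of them are good, put $P=A_0$ and $Q=\bar A_0$.
Otherwise, since $A_0$ or $A_{m-k}$ is good, the sequence has two neighboring
members $A$ and $A'$ such that $A$ is good and $A'$ is not.
In this case put $P=A$ and $Q=\overline{A'}$.
In both cases
\[
 p'=q+d_P\in S,\qquad q'=q+d_Q\in S,\qquad |P\cap B|=|Q\cap B|=|B|/2.
\]
The vector $p'+q'-p-q$ is $0$ in the first case.
In the second it is $d_A-d_{A'}$, which has the form $\pm d_C$ or $d_C-d_{C'}$
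for cells $C$ and $C'$.
For a cell, the right-hand side of \eqref{eqn:length} lies in $[0,\delta]$.
Hence $\|p'+q'-p-q\|\le\delta$.

In (i), the equation $|P\cap B|=|Q\cap B|=|B|/2$ says that
$d_P(i)=d_Q(i)=d(i)/2$, as required.
In (ii) and (iii), \eqref{eqn:length} gives
\[
 \|p'-q'\|=\|d_P-d_Q\|\le\max\{|P|,|Q|\}\le\|d\|-|B|/2,
\]
and the last expression equals $\lceil\|d\|/2\rceil$ and $\|d\|/2$, respectively.
\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}\label{SCtwo}

Let $S\subseteq\Z^n$ satisfy (EX).
If $p,q\in S$ differ only in the $i$th component and $p(i)-q(i)\ge2$,
then (EX) with $A=[0,1]$ gives a point of $S$ strictly between them.
Hence $S$ meets every line parallel to an axis in consecutive integer points.
This settles $n=1$, and we assume $n=2$ from now on.

\medskip

{\bf [Step 1: a parallelogram]}\quad
For $p,q\in S$ and $d=p-q$, sort the numbers $0,d(1),d(2)$ as $a_1\le a_2\le a_3$,
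and put
\[
 \Pi=\{q+d_{[\beta,\gamma]}\mid
 \beta,\gamma\in\RR,\ a_1\le\beta\le a_2\le\gamma\le a_3\}.
\]
This is the possibly degenerate parallelogram with side vectors $d_{[a_1,a_2]}$
and $d_{[a_2,a_3]}$ and diagonal $[p,q]$.
It is symmetric under $r\mapsto p+q-r$.

Let $r=q+d_{[\beta,\gamma]}\in\Pi$.
By \eqref{eqn:length}, the numbers $a_2-\beta$ and $\gamma-a_2$ are differences of
components of $r-q$, the $0$th component included.
So $r$ is integral if and only if $\beta$ and $\gamma$ are, and (EX) shows that
\begin{equation}\label{eqn:para}
 r\in S\quad\mbox{or}\quad p+q-r\in S\qquad(r\in\Pi\cap\Z^2).
\end{equation}
Moreover, $\|r-q\|=\gamma-\beta$ and $\|p-r\|=\|d\|-(\gamma-\beta)$.
Thus, if $\|d\|\ge2$, then $\Pi$ has an integer point other than $p$ and $q$,
and every such point $r$ satisfies $\|r-q\|<\|d\|$ and $\|p-r\|<\|d\|$.

\medskip

{\bf [Step 2: segments meeting a ray]}\quad
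Let $z\in\Z^2$, let $\ell$ be the line $\{y\mid y(1)=z(1)\}$, and let $R$ be one
of the two closed rays of $\ell$ starting at $z$.
We show by induction on $\|p-q\|$ that, if $p,q\in S$ and the segment $[p,q]$
meets $R$, then $S$ meets $R$.

If $p$ or $q$ lies on $\ell$, then one of them lies on $R$.
Otherwise they are strictly on opposite sides of $\ell$, and $\|p-q\|\ge2$.
Among the integer points of $\Pi$ other than $p$ and $q$, choose $r$ nearest to
the line through $p$ and $q$.
Since $p+q-r$ is equally near, we may assume $r\in S$ by \eqref{eqn:para}.
By the induction hypothesis, it suffices to show that $[p,r]\cup[r,q]$ meets $R$.

This is clear if $r\in[p,q]$.
Otherwise $T=\conv\{p,q,r\}\subseteq\Pi$ is a triangle, and by the choice of $r$
its only integer points are its vertices.
If $z\in T$, then $z=r$ and we are done.
If $z\notin T$, the segment $T\cap\ell$ meets $R$ and avoids $z$, so it is
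contained in $R$.
The path $[p,r]\cup[r,q]$ crosses $\ell$ within $T$, and hence meets $R$.

\medskip

{\bf [Step 3: conclusion]}\quad
Let $z\in\Z^2\cap\conv S$, and take a finite subset of $S$ whose convex hull
contains $z$.
The section of this hull by $\ell$ is a segment containing $z$, and each of its
endpoints lies on a segment $[p,q]$ with $p,q\in S$.
By Step 2, $S$ meets both rays of $\ell$ starting at $z$.
Since $S\cap\ell$ consists of consecutive integer points, $z\in S$.
\qed

\subsection{Proof of Theorem \ref{thm:three}}\label{SCthree}

Adding variables on which a function does not depend preserves (I) and (II),
so we may assume $n=3$.
Take a strictly increasing function $\theta:\RR\to(0,1)$ and define
\[
 g(p)=p(2)-2p(1)+\theta\Bigl(p(3)-3p(1)+\theta\bigl(\varphi(p(2)-p(1))\bigr)\Bigr).
\]
The values of $g$ are ordered in the same way as the triples
\[
 \bigl(p(2)-2p(1),\ \ p(3)-3p(1),\ \ \varphi(p(2)-p(1))\bigr)
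\]
in the lexicographic order.
For $p=kc$ the triple is $(0,0,\varphi(k))$, which gives the required order on
the line.

The first two entries of the triple are linear, and they both vanish exactly on
$\Z c$.
Hence $\sgn(g(x+h)-g(x))$ is independent of $x$ unless $h$ is a nonzero multiple
of $c$. In that case it depends on $x$ only through $x(2)-x(1)$.

Given $p$, $q$, and $\lambda\ge0$, put
\[
 v=r-q=(p-q-\lambda\1)\vee0,\qquad w=s-q=(p-q)\wedge\lambda\1,
\]
so that $p=q+v+w$. Conditions (I) and (II) follow, respectively, from
\begin{align}
 \sgn(g(q+w)-g(q))&=\sgn(g(q+v+w)-g(q+v)),\label{eqn:sgn1}\\
 \sgn(g(q+v)-g(q))&=\sgn(g(q+w+v)-g(q+w)).\label{eqn:sgn2}
\end{align}
For \eqref{eqn:sgn1} we need only consider $w=(k,2k,3k)$ with $k\ne0$.
If $v(i)>0$, then $w(i)=\lambda\ge\max(0,3k)$, which is impossible for $i=1,2$.
So $v(1)=v(2)=0$, and \eqref{eqn:sgn1} holds.
For \eqref{eqn:sgn2} we need only consider $v=(k,2k,3k)$ with $k>0$.
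Then $w=\lambda\1$, so $w(2)-w(1)=0$, and \eqref{eqn:sgn2} holds.
\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{SCmain}

We fix the components one at a time.
The next lemma says that taking a coordinate section commutes with taking the
convex hull, up to an error of $1$ in every dimension.

\begin{lemma}\label{lem:section}
Let $S\subseteq\Z^n$ be a finite set satisfying {\rm(EX)}, let $i\in N$, and put
$S_k=\{p\in S\mid p(i)=k\}$.
For every $x\in\conv S$ with $x(i)=k\in\Z$ there is $y\in\conv S_k$ with
$\|x-y\|\le1$.
\end{lemma}

\begin{proof}
If $p,q\in S$ and $p(i)-q(i)\ge2$, then (EX) with $A=[0,1]$ gives a point of $S$
whose $i$th component is strictly between $q(i)$ and $p(i)$.
Hence $S_{x(i)}\ne\emptyset$ for every $x\in\conv S$ with $x(i)\in\Z$.
For such $x$ define
\[
 \rho(x)=\min\{\|x-y\|\mid y\in\conv S_{x(i)}\},
\]
and let $F$ be the supremum of $\rho$ over all these $x$, the integer $x(i)$
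being allowed to vary. Since $S$ is finite, $F<+\infty$.
It suffices to prove
\begin{equation}\label{eqn:F}
 \rho(x)\le(F+1)/2
\end{equation}
for all such $x$, since this implies $F\le1$.

The function $\rho$ is convex on each polytope $\{x\in\conv S\mid x(i)=k\}$,
and every vertex of this polytope is a vertex of $\conv S$ or lies on one of its
edges.
So we may assume $x\in[p,q]$ with $p,q\in S$.
Name the endpoints so that $x'=2x-p$ also lies in $[p,q]$.
With $k=x(i)$, the number $x'(i)=2k-p(i)$ is an integer.
Hence there is a convex combination $y'=\sum_t\mu_tq_t$ of points
$q_t\in S_{2k-p(i)}$ with $\|x'-y'\|\le F$.

For each $t$, Lemma \ref{lem:fold}\,(i) gives $p'_t,q'_t\in S_k$ with
$\|p'_t+q'_t-p-q_t\|\le1$.
The vector $y=\sum_t\mu_t(p'_t+q'_t)/2$ belongs to $\conv S_k$, and
\[
 \|x-y\|\le\Bigl\|\frac{p+x'}2-\frac{p+y'}2\Bigr\|
 +\Bigl\|\frac{p+y'}2-y\Bigr\|\le\frac F2+\frac12 .
\]
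This proves \eqref{eqn:F}.
\end{proof}

In both parts of the theorem we may assume that $S$ is a finite set satisfying
(EX). Indeed, we can intersect $S$ with a box so large that the convex hull still
contains the point $x$ in (i), or the given box in (ii).

\medskip

{\bf [Proof of (i)]}\quad
Starting from $S^0=S$ and $x^0=x$, we define, for $i=1,\ldots,n$,
\[
 S^i=\{p\in S^{i-1}\mid |p(i)-x^{i-1}(i)|<1\},
\]
and find $x^i\in\conv S^i$ with $\|x^i-x^{i-1}\|\le1$.
Each $S^i$ is the intersection of $S$ with a box, and so satisfies (EX).

To find $x^i$, consider the polytope
\[
 \{y\in\conv S^{i-1}\mid
 \lfloor x^{i-1}(i)\rfloor\le y(i)\le\lceil x^{i-1}(i)\rceil\},
\]
which contains $x^{i-1}$.
At each of its vertices, $y(i)$ equals one of the two bounds,
for otherwise that vertex would be a non-integral vertex of $\conv S^{i-1}$.
By Lemma \ref{lem:section} for $S^{i-1}$, each vertex is within distance $1$ of
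$\conv S^i$. By convexity the same is true of $x^{i-1}$, and this gives $x^i$.

In particular $S^n\ne\emptyset$.
Any $p\in S^n$ belongs to every $S^i$, and hence
\[
 |p(i)-x(i)|\le|p(i)-x^{i-1}(i)|+\|x^{i-1}-x^0\|<1+(i-1)=i\qquad(i\in N).
\]

\medskip

{\bf [Proof of (ii)]}\quad
For $k=0,1,\ldots,n$ put
\begin{align*}
 T_k&=\{p\in S\mid p(i)=z(i)\ \ (i\le k)\},\\
 R_k&=\{y\in\RR^n\mid |y(i)-z(i)|\le\max(0,\,i-1-k)\ \ (i\in N)\}.
\end{align*}
We prove $R_k\subseteq\conv T_k$ by induction on $k$.
The case $k=0$ is the hypothesis, and the case $k=n$ gives $z\in S$.

Assume the inclusion for some $k<n$, and let
\[
 U=\{y\in\RR^n\mid y(i)=0\ \ (i\le k+1),\ \ |y(i)|\le1\ \ (i>k+1)\}.
\]
Every $y\in R_k$ satisfies $y(i)=z(i)$ for $i\le k+1$.
Lemma \ref{lem:section}, applied to $T_k$ and the component $k+1$, therefore gives
\[
 R_{k+1}+U=R_k\subseteq\conv T_{k+1}+U.
\]
All these sets are nonempty, compact, and convex.
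Subtracting the support function of $U$ from both sides, we obtain
$R_{k+1}\subseteq\conv T_{k+1}$.
\qed

\subsection{Proof of Theorem \ref{thm:log}}\label{SClog}

Put $\rho(x)=\min_{p\in S}\|x-p\|$, $t=\lceil\log_2D\rceil$, and
$\varepsilon=(t+1)/2$.
Starting from $p,q\in S$, apply Lemma \ref{lem:fold}\,(ii) $t$ times.
The last two points are at distance at most $\lceil D/2^t\rceil=1$ from each
other, and their midpoint is within $t/2$ of $(p+q)/2$.
Hence $\rho((p+q)/2)\le\varepsilon$.
Taking $p$ and $q$ nearest to given points $x$ and $y$, we get
\begin{equation}\label{eqn:jensen}
 \rho\Bigl(\frac{x+y}2\Bigr)\le\frac{\rho(x)+\rho(y)}2+\varepsilon
 \qquad(x,y\in\RR^n).
\end{equation}

The passage from \eqref{eqn:jensen} to general convex combinations is a standard
argument for approximately convex functions
(cf.\ Hyers--Ulam \cite{HU52} and Cholewa \cite{Cho84}).
Let $h=\lceil\log_2n\rceil$ and $F=\max\{\rho(x)\mid x\in\conv S\}$.
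By \eqref{eqn:jensen}, the average $y$ of any $2^h$ points of $S$,
with repetitions allowed, satisfies $\rho(y)\le h\varepsilon$.

Write $x\in\conv S$ as a convex combination $\sum_{j=0}^n\mu_jp_j$ with
$p_j\in S$. Since
\[
 \sum_{j=0}^n\lfloor2^{h+1}\mu_j\rfloor\ge2^{h+1}-n\ge2^h,
\]
there are integers $m_j$ with $0\le m_j\le2^{h+1}\mu_j$ and $\sum_jm_j=2^h$.
For $y=2^{-h}\sum_jm_jp_j$ we have $2x-y\in\conv S$.
Applying \eqref{eqn:jensen} to $y$ and $2x-y$ gives
$\rho(x)\le(h\varepsilon+F)/2+\varepsilon$.
Maximizing over $x$, we obtain $F\le(h+2)\varepsilon$.
\qed

\subsection{Proof of Theorem \ref{thm:real}}\label{SCreal}

Let $S$ be a level set, $p_0,q_0\in S$, and $\varepsilon>0$.
Lemma \ref{lem:fold}\,(iii) gives successively $p_t,q_t\in S$ $(t=1,2,\ldots)$ with
\[
 \|p_t+q_t-p_{t-1}-q_{t-1}\|\le2^{-t}\varepsilon,\qquad
 \|p_t-q_t\|\le2^{-t}\|p_0-q_0\|.
\]
It follows that
\[
 \Bigl\|p_t-\frac{p_0+q_0}2\Bigr\|\le2^{-t-1}\|p_0-q_0\|+\frac\varepsilon2 .
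\]
Since $t$ and $\varepsilon$ are arbitrary, the midpoint of any two points of $S$
lies in the closure of $S$.
By taking limits, the closure contains the midpoint of any two of its own points,
and, being closed, it is convex.
If $g$ is lower semicontinuous, then $S$ itself is closed and hence convex.
\qed

\end{document}
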